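\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\epsi{\varepsilon}
\def\firm{\mathtt{BatchFirm}}
\def\ball{\mathtt{BatchAll}}
\def\blim{\mathtt{BatchLim}}
\def\OPT{\mathrm{OPT}}
\def\Ex{\mathbb{E}}
\def\hC{\hat C}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\tilt}{tilt}
\DeclareMathOperator{\load}{load}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Delay and Path Dispersion for Firm Advance Reservation
in Large Directed Networks near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advance reservation is \emph{firm} if its paths, starting times,
ending times and rates are all fixed when the request is placed. We
present a deterministic on-line algorithm, $\firm$, that makes firm
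reservations of at most $h$ constant-rate circuits per file, using only
shortest and widest path computations. In any network with $m$ links
and $1+\epsi$ bandwidth augmentation, $0<\epsi\le1$, its maximum delay
is $O(\lceil k/h\rceil\epsi^{-2}\log m)$ times that of the best off-line
schedule using $k$ parallel paths per file. The algorithm needs no
knowledge of $\epsi$, $k$ or the traffic. We prove that this ratio is
optimal in all four parameters at once, up to an absolute constant, for
directed networks with $\epsi$ below an absolute constant and $m$ at
least a fixed polynomial in $k/\epsi$. When $h\le k/2$, the lower bound
holds even for off-line schedules with path switching. For every $h$, a
bound of $\Omega(\epsi^{-2}\log m)$ holds even for randomized algorithms
that commit only to routes. Finally, with one path per file, $\firm$ has
finite average delay under every Poisson load strictly inside the
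multicommodity capacity region, if file sizes have finite variance.
\end{abstract}

\section{Introduction}

Advance reservation lets a user with a large file book network capacity
for its transfer. Ideally, the user receives a complete answer at once:
a path, a time interval and a rate, none of which will change. The
operator wants to give such answers without sacrificing throughput.

Cohen, Fazlollahi and Starobinski~\cite{CFS07,CFS11} showed that these
goals are hard to reconcile. Greedy reservation answers at once, but may
lose a factor in throughput that is linear in the number of nodes. Their
algorithms $\ball$ and $\blim$ are throughput optimal, with competitive
ratios $2/\epsi$ and $4/\epsi$ for the maximum delay under $1+\epsi$
bandwidth augmentation. However, both settle the paths of a request only
after seeing later requests, and in a network with $m$ links a file may
be dispersed over up to $m$ paths. Their variants with $h$ paths per
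file guarantee a fraction $1-e^{-h/m}$ of the maximum throughput, and
they conclude that full utilization requires dispersion. This leaves two
questions. What does it cost to give a complete answer at once? What
does it cost to use few paths?

We answer both questions, up to absolute constants, for large directed
networks operated near capacity. Let $\OPT_k$ be the least maximum delay
of an off-line schedule that uses at most $k$ paths at a time for each
file. For $\epsi\le2^{-12}$ and $m\ge(2k/\epsi)^{100}$, the best
competitive ratio against $\OPT_k$ of a firm algorithm with $h$ circuits
per file is
\begin{equation}\label{eq:main}
\Theta\!\left(\left\lceil\frac kh\right\rceil\frac{\log m}{\epsi^2}\right).
\end{equation}

We first establish two limitations in this range of parameters. An
algorithm that commits to routes on arrival has ratio
$\Omega(\epsi^{-2}\log m)$. This holds even if it is randomized, uses
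any number of paths, and chooses transmission times with hindsight.
Thus announcing routes is provably more expensive than announcing
completion times, which $\blim$ does with ratio $O(1/\epsi)$. Moreover,
reducing the dispersion from $k$ to $h\le k/2$ can cost the whole factor
in~\eqref{eq:main} even off-line, with arbitrary preemption and path
switching.

We then present the algorithm $\firm$, which matches both bounds. Its
guarantee holds in every directed or undirected network, with arbitrary
capacities and file sizes, for all $k$ and all $0<\epsi\le1$
simultaneously. It solves no flow problem. Taking $h=1$ and $k=m$ shows
that one firm circuit per file is enough for throughput optimality.
Hence limiting the dispersion of a file costs delay but no throughput.

The saturation throughput is defined in~\cite{CFS07} through finiteness
of the \emph{average} delay. A ratio for the maximum delay does not
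settle this under random arrivals, where the optimal maximum delay is
itself unbounded. We therefore also prove that single-path $\firm$ has
finite average delay for all Poisson traffic strictly inside the
capacity region, provided that file sizes have finite variance.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:limits} gives the model and the lower bounds.
Section~\ref{sec:alg} describes and analyzes the algorithm, and
Section~\ref{sec:disp} derives~\eqref{eq:main}.
Section~\ref{sec:poisson} treats Poisson traffic, and
Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Competitive scheduling of file transfers was studied by Goel et
al.~\cite{GHPT03}. Our model comes from~\cite{CFS07,CFS11}, as does the
idea of appending a slot whose length is proportional to the booked
horizon. Batching has also been used for the maximum response time of
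flows on a switch~\cite{JRS20}, where there are no routes to choose.

Routing on shortest paths with lengths exponential in the load is a
classical technique~\cite{AAFPW97,GK98}. For arbitrary demands it loses
a logarithmic factor in \emph{capacity}, which is unavoidable for
on-line load balancing~\cite{ANR95,AAFPW97}. Here only a factor
$1+\epsi$ in capacity is allowed.

The closest algorithm to ours is the source routing protocol of Andrews,
Fern\'andez, Goel and Zhang~\cite{AFGZ05}. It assigns paths to unit
packets on arrival, using exponential lengths that are reset after each
phase. We use the same scheme inside a batch. Their protocol is given
the rate and the window $w$ of the adversary, and it loses a factor
$1+\epsi$ in rate with phases of length $O(w\epsi^{-2}\log m)$. Traffic
with optimal delay $D$ calls for $w=\Theta(D/\epsi)$. A direct
adaptation therefore gives ratio $O(\epsi^{-3}\log m)$, for unit sizes
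and capacities and known $D$ and $\epsi$. We remove these restrictions,
obtain the exponent $2$, and prove it optimal. Our traffic condition is
a leaky bucket constraint in the sense of Cruz~\cite{Cruz91}.

Static flows on a bounded number of paths, including the device of
splitting a demand into equal parts, are studied in~\cite{BKS05}.
Chuzhoy, Guruswami, Khanna and Talwar~\cite{CGKT07} prove integrality
gaps for directed routing by merging paths at random, with a labeling
that excludes unintended paths. Our hard network follows this plan. It
obtains unique paths from vectors in convex position, as
in~\cite{Hesse03}. What we add is an overload property that holds for
all fractional rate assignments at relative accuracy $O(\epsi)$, and two
ways of turning this property into delay.

\section{Firm Reservations and their Limitations}\label{sec:limits}

\subsection{Network Model}

A network is a directed or undirected graph $G(V,E)$ with $m=|E|\ge2$
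links of capacities $C(e)>0$. Request $j$ arrives at time $t_j$, where
$t_1\le t_2\le\cdots$. It asks to send a file of size $f_j>0$ from a
node $s_j$ to another node $d_j$ reachable from $s_j$.

A \emph{schedule} gives request $j$ a measurable rate function on each
simple path from $s_j$ to $d_j$. These rates vanish before $t_j$ and
their integrals sum to $f_j$. A path occupies all its links at once, and
the total rate on a link may never exceed its capacity. The \emph{delay}
of a request is the time from its arrival to its completion.

A schedule has \emph{dispersion} $k$ if, at each time, each request has
positive rate on at most $k$ paths. Preemption and path switching are
allowed. For a finite request sequence, $\OPT_k$ is the infimum of the
maximum delay over such schedules. Every flow between two nodes can be
carried on at most $m$ paths, so $\OPT_m$ is the unrestricted optimum.

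The \emph{augmented network} has capacities $\hC(e)=(1+\epsi)C(e)$.
Algorithms run in the augmented network, while $\OPT_k$ always refers to
the original one. The competitive ratio against $\OPT_k$ is the
supremum, over request sequences, of the algorithm's (expected) maximum
delay divided by $\OPT_k$.

A \emph{circuit} consists of a path, a time interval and a constant
rate. An on-line algorithm is \emph{firm} if it irrevocably assigns each
request its circuits on arrival. It is \emph{route-committing} if it
fixes on arrival how much of the file each path will carry. Such an
algorithm may choose the timing later, even with knowledge of the whole
sequence. Every firm algorithm is route-committing.

\subsection{A Hard Network}

Fix integers $k\ge2h\ge2$, a number $0<\epsi\le2^{-12}$, and an integer
$m\ge(k/\epsi)^{100}$. Put $\kappa=k/h$ and
\begin{gather*}
N=\left\lfloor\frac{\kappa\ln m}{2^{18}\epsi^2}\right\rfloor,\qquad
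\theta=\frac{128\epsi}{\kappa},\\
\Lambda=\lfloor m^{1/4}\rfloor,\qquad Q=\Lambda N^2.
\end{gather*}
Since $k/\epsi\le m^{0.01}$ and $\ln m\le100m^{0.01}$, we have
\begin{equation}\label{eq:par}
100\ln m\le N\le\frac{m^{0.03}}{1000},\qquad
\theta^2\kappa N\le\frac{\ln m}{16}.
\end{equation}

A \emph{point} is a pair $z=(g,p)$ with layer
$g\in\{1,\dots,\Lambda\}$ and $p\in\mathbb Z_Q^2$. For
$i\in\{0,\dots,N\}$, the \emph{lines of direction $i$} are the $Q^2$
sets
\[
\{(g,\,p+g\cdot(i,i^2)):1\le g\le\Lambda\},\qquad p\in\mathbb Z_Q^2.
\]
Each point lies on exactly one line of each direction. For each point
$z$ and direction $i$, let $\pi_{z,i}$ be a permutation of
$\{1,\dots,k\}$. We take $\pi_{z,0}$ to be the identity and choose the
others below.

The directed network $G_{k,h}$ has unit capacities and is built as
follows.
\begin{itemize}
\item Each point $z$ has $k$ \emph{core links} $(z,1),\dots,(z,k)$. No
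two core links share a node.
\item Each line $L$ has $k$ \emph{strands}. If $L$ has direction $i$,
its strand $c$ visits the core links $(z,\pi_{z,i}(c))$, $z\in L$, in
order of layer. Consecutive ones are joined, head to tail, by a new
link called a \emph{connector of direction $i$}.
\item Each strand has its own source, with a link to the tail of its
first core link, and its own destination, with a link from the head of
its last core link.
\item Each line has a source, with links to the sources of its strands,
and a destination, with links from their destinations.
\end{itemize}
We call these sources and destinations \emph{terminals}. The network is
acyclic, and strands of the same direction are link-disjoint. The number
of links is
\[
kQ^2\bigl(\Lambda+(N+1)(\Lambda+3)\bigr)\le9kN^5\Lambda^3\le m.
\]
We add isolated links to make it exactly $m$.

\begin{lemma}\label{lem:unique}
Every path between the terminals of a line follows one of its strands.
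The only path between the terminals of a strand is that strand.
\end{lemma}
\begin{IEEEproof}
Let the line have direction $i$. Such a path uses $\Lambda-1$
connectors, whose directions $i_g$ satisfy
$\sum_g(i_g,i_g^2)\equiv(\Lambda-1)(i,i^2)\pmod Q$. All coordinates on
both sides lie in $[0,Q)$, so equality holds in the integers. Hence
$\sum_g(i_g-i)^2=0$. At most one connector of direction $i$ leaves a
core link, so the path stays on the strand on which it starts.
\end{IEEEproof}

A \emph{weighting} assigns a number in $[0,2]$ to each strand of
directions $1,\dots,N$. Let $\load(z,b)$ be the total weight of the $N$
such strands through the core link $(z,b)$. For a line $L$, let
$\avg(L)$ be the mean of its $k$ weights and $\tp(L)$ the mean of the
$h$ largest ones. Define
\[
\tilt(z)=\sum_{L\ni z}\bigl[(1-\theta)\avg(L)+\theta\tp(L)\bigr],
\]
where the sum is over lines of directions $1,\dots,N$. We index strands
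by pairs $(L,c)$, so $\tilt(z)$ does not depend on the permutations.

\begin{lemma}\label{lem:over}
The permutations can be chosen so that the following holds for every
weighting and every set $F$ of lines of direction $0$. If at least
$\epsi\Lambda Q^2$ points on lines of $F$ have $\tilt(z)\ge1+8\epsi$,
then some point on a line of $F$ has $\load(z,1)\ge1+6\epsi$.
\end{lemma}
\begin{IEEEproof}
Rounding all weights down to multiples of $\epsi/N$ increases no load
and reduces each tilt by at most $\epsi$. It is therefore enough to
prove the claim for rounded weightings, with $1+7\epsi$ in place of
$1+8\epsi$. Choose the $\pi_{z,i}$, $i\ge1$, uniformly and
independently.

Fix a rounded weighting and a point with $\tilt(z)\ge1+7\epsi$. Then
$Y=\load(z,1)$ is obtained by picking one strand uniformly from each of
the $N$ lines, independently, and adding the weights. Consider a second
product distribution $\Pr'$. In it each strand is picked uniformly from
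the $h$ heaviest strands of its line with probability $\theta$, and from
all $k$ otherwise. Under $\Pr'$ the mean of $Y$ is $\tilt(z)$. Since
$Y\le2N$,
\[
\Pr\nolimits'[Y\ge1+6\epsi]\ge\epsi/(2N).
\]
For one line, the likelihood ratio is $1-\theta+\theta\kappa$ on a
fraction $1/\kappa$ of the strands and $1-\theta$ on the rest. Its
second moment is $1+\theta^2(\kappa-1)$. By~\eqref{eq:par}, the product
of the $N$ ratios has second moment at most $m^{1/16}$. The
Cauchy--Schwarz inequality gives
\[
\Pr[Y\ge1+6\epsi]\ge q:=\frac{\epsi^2}{4N^2m^{1/16}}.
\]

Loads at different points are independent. So a fixed weighting and a
fixed $F$ violate the claim with probability at most
$\exp(-q\epsi\Lambda Q^2)$. The number of such pairs is at most
\[
(2N/\epsi+1)^{NkQ^2}2^{Q^2}\le\exp(3N^2kQ^2/\epsi).
\]
A union bound finishes the proof if
$\Lambda>12N^4k\epsi^{-4}m^{1/16}$. By~\eqref{eq:par}, the right side is
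at most $12\cdot10^{-12}m^{0.2225}<\Lambda$.
\end{IEEEproof}

From now on, $G_{k,h}$ uses these permutations.

\subsection{Inefficiency Results}

We first apply Lemma~\ref{lem:over} to instantaneous rates. It shows
that a schedule of low dispersion cannot keep the network nearly full
unless many files are pending.

\begin{theorem}\label{thm:lbdisp}
Let $k\ge2h\ge2$, $0<\epsi\le2^{-12}$ and $m\ge(k/\epsi)^{100}$. There
are a directed acyclic network with $m$ unit-capacity links and a
request sequence with $\OPT_k\le1$, such that every schedule of
dispersion $h$ in the augmented network has maximum delay at least
$2^{-19}(k/h)\epsi^{-2}\ln m$.
\end{theorem}
\begin{IEEEproof}
Use $G_{k,h}$ and put $n=\lceil N/\epsi\rceil$. At each time
$t=0,\dots,n-1$, issue a request of size $k$ between the terminals of
every line of direction $(t\bmod N)+1$. Using every strand of this
direction at rate $1$ during $[t,t+1)$ shows that $\OPT_k\le1$.

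Suppose that a schedule of dispersion $h$ in the augmented network has
maximum delay at most $N$. Requests on one line arrive $N$ time units
apart. By Lemma~\ref{lem:unique}, at any non-integer time each line has
at most $h$ strands of positive rate.

Take the rates at such a time as a weighting. Then
$\tp(L)=\kappa\avg(L)$ for every line. Let
$\mu(z)=\sum_{L\ni z}\avg(L)$, the mean rate on the core links at $z$.
We have
\[
\tilt(z)=(1+\theta(\kappa-1))\mu(z)\ge(1+64\epsi)\mu(z).
\]
Thus $\mu(z)\ge1-3\epsi$ implies $\tilt(z)\ge1+8\epsi$. No load exceeds
$1+\epsi$. Lemma~\ref{lem:over}, with $F$ the set of all lines of
direction $0$, shows that less than a fraction $\epsi$ of the points
have $\mu(z)\ge1-3\epsi$. So the mean rate over all core links is at
most $1-3\epsi+4\epsi^2\le1-\epsi$.

The mean volume that must cross a core link is $n$, and all of it is
sent during $[0,n+N]$. Hence $n\le(1-\epsi)(n+N)$, contradicting
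$\epsi n\ge N$. The maximum delay therefore exceeds $N$, which is at
least the stated bound.
\end{IEEEproof}

Next we apply Lemma~\ref{lem:over} to committed volumes. Early
commitment overloads some links slightly, but these may be different
links each time. Traffic in direction $0$ crosses the overloaded links
in series and makes the losses accumulate.

\begin{theorem}\label{thm:lbcommit}
Let $0<\epsi\le2^{-12}$ and $m\ge(2/\epsi)^{100}$. There is a directed
acyclic network with $m$ unit-capacity links in which every
route-committing algorithm has competitive ratio at least
$2^{-20}\epsi^{-2}\ln m$ against $\OPT_1$. The algorithm may be
randomized and may have unlimited dispersion.
\end{theorem}
\begin{IEEEproof}
Use $G_{2,1}$, so that $\theta=64\epsi$. The input is random and has
$n=\lceil1/\epsi\rceil$ consecutive phases of length $2N$. All files
have size $1$. Measuring time from the start of a phase, the requests
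are as follows.
\begin{itemize}
\item For $i=1,\dots,N$ and each line of direction $i$, a \emph{free}
request between the terminals of the line arrives at time $i-1$. At time
$i-1/2$, a \emph{pinned} request arrives between the terminals of one of
its two strands, chosen by a fresh fair coin.
\item At each of the times $N,\dots,2N-1$, a \emph{cross} request
arrives between the terminals of strand $1$ of each line of
direction~$0$.
\end{itemize}
Off-line, put each free request on the strand that is not pinned. For
each integer $t$, the requests arriving in $[t,t+1)$ then have disjoint
paths and can be served in $[t+1/2,t+3/2)$. Thus $\OPT_1\le3/2$.

Fix a deterministic route-committing algorithm. For each free request,
designate a strand to which it commits at least half of the file,
breaking ties by index. Call the line \emph{unlucky} in this phase if
the coin selects the designated strand. These events are independent and
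have probability $1/2$. By Hoeffding's inequality, a given point lies on
fewer than $N/4$ unlucky lines in a given phase with probability at most
$e^{-N/8}\le m^{-12}$. There are at most $m^2$ pairs of a point and a
phase. So with probability at least $1/2$, every point lies on at least
$N/4$ unlucky lines in every phase. Assume that this happens.

For phase $r$, weight each strand by $1/N$ times the volume committed to
it by the free and pinned requests of that phase. Every line has
$\tp(L)\ge\avg(L)=1/N$, and unlucky lines have $\tp(L)\ge3/(2N)$. Hence
every point has $\tilt(z)\ge1+\theta/8=1+8\epsi$.

Let $F_r$ be the set of lines of direction $0$ that contain no point
with $\load(z,1)\ge1+6\epsi$. Lemma~\ref{lem:over} gives
$|F_r|<\epsi Q^2$. By averaging, some line $L_0$ of direction $0$ lies
outside $F_r$ for at least $(1-\epsi)n$ phases $r$. For each of these,
choose a core link $e_r$ on strand $1$ of $L_0$ to which the free and
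pinned requests of phase $r$ commit volume at least $(1+6\epsi)N$. For
the other phases, let $e_r$ be any core link of that strand.

Suppose that the maximum delay is at most $N$. Then free and pinned
requests finish within their own phase. Also, any cross traffic of $L_0$
sent during phase $r$ passes through $e_r$. This cross traffic has total
volume $nN$, of which at most $(1+\epsi)N$ is sent after the last phase.
Summing the capacity of $e_r$ during phase $r$ over all $r$ gives
\[
(1-\epsi)(1+6\epsi)nN+nN\le(1+\epsi)(2nN+N).
\]
The left side is at least $(2+4\epsi)nN$. So $2\epsi n\le1+\epsi$, a
contradiction.

Every deterministic algorithm thus has expected maximum delay at least
$N/2$ on this distribution. By averaging, every randomized algorithm has
expected maximum delay at least $N/2$ on some fixed sequence in its
support. The ratio is at least $N/3\ge2^{-20}\epsi^{-2}\ln m$.
\end{IEEEproof}

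\section{Competitive Algorithm}\label{sec:alg}

We now give a firm algorithm with one circuit per request. It sees only
its own capacities $\hC(e)$. Let $B(P)=\min_{e\in P}\hC(e)$ be the width
of a path $P$. Let $M_j=f_j/\max_PB(P)$, with the maximum over paths
from $s_j$ to $d_j$. This is the least time in which one circuit can
carry request $j$.

\subsection{Capacity Bounds}

Let $0<\delta<1$ and $\sigma>0$. A request sequence is
\emph{$(\delta,\sigma)$-routable} if each request $j$ can be given a
random path $P_j$ from $s_j$ to $d_j$ such that, with
$y_{je}=f_j\Pr[e\in P_j]/\hC(e)$,
\begin{align}
\sum_{j:\,t_j\in I}y_{je}&\le(1-\delta)|I|+\sigma,\label{eq:R1}\\
\Ex\bigl[f_j/B(P_j)\bigr]&\le\sigma.\label{eq:R2}
\end{align}
Here~\eqref{eq:R1} is required for every link $e$ and closed interval
$I$, and~\eqref{eq:R2} for every $j$. The property passes to
subsequences and implies $M_j\le\sigma$. The paths $P_j$ are used only
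in the analysis.

The \emph{exponential rule} with scale $\lambda>0$ keeps a load $\ell_e$
for each link, initially zero. It routes a file of size $f$ on a
shortest path for the link lengths
\begin{equation}\label{eq:len}
\exp\Bigl(\frac{\ell_e}{\lambda}\Bigr)
\left[\exp\Bigl(\frac{f}{\lambda\hC(e)}\Bigr)-1\right],
\end{equation}
and adds $f/\hC(e)$ to the load of every link on that path.
Equivalently, it minimizes the increase of $\sum_e\exp(\ell_e/\lambda)$.

\begin{lemma}\label{lem:route}
Suppose that a finite $(\delta,\sigma)$-routable sequence arrives within
an interval of length $\tau$, and that $\lambda\ge3\sigma/\delta$. Then
the exponential rule ends with
\[
\max_e\ell_e\le(1-\delta/2)\tau+\lambda\ln(2m).
\]
\end{lemma}
\begin{IEEEproof}
Let $w_e(j)$ be the value of $\exp(\ell_e/\lambda)$ after $j$ requests.
Put $W_j=\sum_ew_e(j)$, so $W_0=m$. Then $\Delta_j=W_j-W_{j-1}$ is the
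length of the path chosen for request $j$.

We use the inequality $(1-v/2)(\exp(v)-1)\le v$ for $v\ge0$, which is
equivalent to $\tanh(v/2)\le v/2$. For every path $P$ from $s_j$ to
$d_j$ it gives
\[
\Bigl(1-\frac{f_j}{2\lambda B(P)}\Bigr)\Delta_j
\le\sum_{e\in P}w_e(j-1)\frac{f_j}{\lambda\hC(e)}.
\]
Indeed, this is trivial if the first factor is negative. Otherwise,
bound $\Delta_j$ by the length of $P$ and apply the inequality to each
link, using $\hC(e)\ge B(P)$. Taking the expectation over $P=P_j$ and
using~\eqref{eq:R2},
\begin{equation}\label{eq:step}
(\lambda-\sigma/2)\Delta_j\le\sum_ew_e(j-1)y_{je}.
\end{equation}

Put $\rho=1-\delta$, $t_0=t_1$, $q_e(0)=0$ and
\begin{equation}\label{eq:queue}
q_e(j)=\max_{1\le i\le j}\Bigl(\sum_{l=i}^jy_{le}-\rho(t_j-t_i)\Bigr).
\end{equation}
Then $0\le q_e(j)\le\sigma$ by~\eqref{eq:R1}, and
\[
y_{je}\le q_e(j)-q_e(j-1)+\rho(t_j-t_{j-1}).
\]
Since $w_e$ is nondecreasing, summation by parts gives
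\begin{align*}
\sum_{j=1}^nw_e(j-1)\bigl(q_e(j)-q_e(j-1)\bigr)
&\le w_e(n-1)q_e(n)\\
&\le\sigma w_e(n).
\end{align*}
Summing~\eqref{eq:step} over $j\le n$, we obtain for every $n$
\[
\Bigl(\lambda-\frac{3\sigma}2\Bigr)W_n
\le\Bigl(\lambda-\frac\sigma2\Bigr)m
+\rho\sum_{j=1}^nW_{j-1}(t_j-t_{j-1}).
\]
Now $\lambda-3\sigma/2\ge(1-\delta/2)\lambda$ and
$\rho\le(1-\delta/2)^2$. With $\beta=(1-\delta/2)/\lambda$, it follows
that
\[
W_n\le2m+\beta\sum_{j=1}^nW_{j-1}(t_j-t_{j-1}).
\]
From $n-1$ to $n$, the right side grows by a factor of at most
$1+\beta(t_n-t_{n-1})$. Hence $W_n\le2m\exp(\beta\tau)$. The lemma
follows because $\ell_e\le\lambda\ln W_n$.
\end{IEEEproof}

\subsection{The $\firm$ Algorithm}

The algorithm keeps one open batch. The batch has an opening time $a$, a
slot $[S,S+T)$, loads $\ell_e$, and a \emph{tolerance}
$\gamma\in(0,1/4]$. Paths are chosen with the lengths~\eqref{eq:len} at
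scale
\[
\lambda=\gamma T/\ln(2m).
\]
The additive loss in Lemma~\ref{lem:route} is then $\gamma T$. We need
$\gamma$ to be small compared with $\delta$, yet large enough that
$\lambda\ge3\sigma/\delta$. Both $\delta$ and $\sigma$ are unknown, so
the algorithm adjusts $T$ and $\gamma$ according to how quickly each
batch fills.

The first request opens a batch with $a=S=t_1$, $T=2M_1$, $\gamma=1/4$
and zero loads. It is booked on a shortest path as in
step~\ref{st:book}. We also fix $u=M_1/8$. Each later request, with
arrival time $t$, size $f$ and single-circuit time $M$, is handled as
follows.
\begin{enumerate}
\item\label{st:try} If $t\le S$, find a shortest path $P$. If
$\ell_e+f/\hC(e)\le T$ for all $e\in P$, go to step~\ref{st:book}.
\item\label{st:close} Close the batch. Set $x=(t-a)/T$ if $t\le S$
(an \emph{overflow}), and $x=2$ if $t>S$ (a \emph{time-out}). Set
\begin{align*}
T'&=\max\{(3-x)T/2,\ 2M\},\\
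\gamma'&=\begin{cases}
\gamma&\text{if }x\ge1+\gamma,\\
\gamma/2&\text{if }1-\gamma\le x<1+\gamma,\\
1/4&\text{if }x<1-\gamma.
\end{cases}
\end{align*}
\item\label{st:floor} If $(\gamma')^2T'<u$, set $\gamma'\leftarrow1/4$.
\item Open a new batch. Set $S\leftarrow\max\{t,S+T\}$, and then
$a\leftarrow t$, $T\leftarrow T'$, $\gamma\leftarrow\gamma'$ and
$\ell\leftarrow0$. Find a shortest path $P$ for the new lengths.
\item\label{st:book} Reserve $P$ during $[S,S+T)$ at rate $f/T$. Add
$f/\hC(e)$ to $\ell_e$ for each $e\in P$.
\end{enumerate}
Each request needs one widest path computation and at most two shortest
path computations, over real lengths. The request that closes a batch is
the first member of the next one. Step~\ref{st:floor} is included for
the sake of Section~\ref{sec:poisson}.

\begin{lemma}\label{lem:feas}
The reservations of $\firm$ are feasible for every input. Each batch
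satisfies $a\le S\le a+2T$, so its requests have delay at most $3T$.
Moreover, $0\le x\le2$ and $T'\ge T/2$.
\end{lemma}
\begin{IEEEproof}
Assume inductively that $S\le a+2T$. Then $0\le x\le2$, so $T'\ge T/2$.
For both an overflow and a time-out, $S+T-t\le(3-x)T\le2T'$. This proves
the bound for the next batch.

Routing the first request of a batch on a widest path would give
$\sum_e\exp(\ell_e/\lambda)\le m\exp(M/\lambda)$. The chosen path does
at least as well, so its loads are at most $M+\lambda\ln m\le T/2+T/4$.
Later requests keep all loads at most $T$ by step~\ref{st:try}. The
total rate on link $e$ in the slot is therefore
$\ell_e\hC(e)/T\le\hC(e)$. Slots are disjoint, and no request starts
before it arrives.
\end{IEEEproof}

\subsection{Delay Analysis}

Fix $0<\delta<1$. Call a closed batch \emph{regular} if
\[
x\ge(1-\gamma)(1+\delta/2).
\]

\begin{lemma}\label{lem:regular}
A batch closed by a time-out is regular. A batch closed by an overflow
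is regular if its requests, together with the closing request, are
$(\delta,\sigma)$-routable for some $\sigma\le\delta\lambda/3$.
\end{lemma}
\begin{IEEEproof}
The first claim holds because $x=2$. In an overflow, applying the
exponential rule to the closing request would create a load above $T$.
Lemma~\ref{lem:route} gives $T<(1-\delta/2)xT+\gamma T$, which implies
the second claim.
\end{IEEEproof}

Give each batch the potential $U=\psi(\gamma)T$, where
\[
\psi(\gamma)=\begin{cases}
1+4\gamma&\text{if }\gamma>\delta/16,\\
4(1+4\gamma)&\text{if }\gamma\le\delta/16.
\end{cases}
\]
Thus $T\le U\le5T$. The term $4\gamma$ pays for the growth of $T$ when
the tolerance is halved. The extra factor $4$ pays for resetting a
tolerance that is too small.

\begin{lemma}\label{lem:pot}
Let a batch be closed by a request with single-circuit time $M$. The
next batch has potential $U'\le\max\{RU,10M\}$, where one may take
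\begin{itemize}
\item[(a)] $R=8$ in all cases;
\item[(b)] $R=1$ if $\gamma\le\delta/16$;
\item[(c)] $R=1-\delta/32$ if the batch is regular and
$T\ge512u/\delta^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By the definition of $T'$, it is enough to bound
\[
R_0=\frac{\psi(\gamma')}{\psi(\gamma)}\cdot\frac{3-x}2.
\]
Always $R_0\le5\cdot3/2$, which gives (a). We record three cases.
\begin{itemize}
\item If the first case of step~\ref{st:close} applies and
step~\ref{st:floor} changes nothing, then $R_0=(3-x)/2\le1-\gamma/2$.
\item If $\gamma'=\gamma/2$ and both values are in the same case of the
definition of $\psi$, then, as $\gamma\le1/4$,
\[
R_0\le\frac{(1+2\gamma)(1+\gamma/2)}{1+4\gamma}\le1-\frac\gamma2.
\]
\item If $\gamma\le\delta/16$ and $\gamma'=1/4$, then
$R_0\le\frac24\cdot\frac32=\frac34$.
\end{itemize}
These cases are exhaustive when $\gamma\le\delta/16$, which gives (b).

For (c), regularity excludes the third case of step~\ref{st:close}. If
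$\gamma\le\delta/8$, it even gives $x\ge1+\delta/4\ge1+\gamma$, so that
step leaves the tolerance unchanged. For $\gamma\le\delta/16$ we get
$R_0\le\max\{1-\delta/8,3/4\}$. For $\gamma>\delta/16$,
step~\ref{st:close} produces $\gamma'>\delta/16$. Then
step~\ref{st:floor} changes nothing, because $(\delta/16)^2T/2\ge u$.
Hence $R_0\le1-\gamma/2\le1-\delta/32$.
\end{IEEEproof}

\begin{theorem}\label{thm:delay}
On every $(\delta,\sigma)$-routable sequence, each request has delay at
most $1080\,\sigma\delta^{-2}\ln(2m)$ under $\firm$.
\end{theorem}
\begin{IEEEproof}
Put $T^*=48\sigma\delta^{-2}\ln(2m)$. Since $u\le\sigma/8$ and $m\ge2$,
we have $T^*\ge512u/\delta^2$. We show by induction that $U\le7.5T^*$
for every batch. The first batch has $U=4M_1\le4\sigma$.

If $T<T^*$, then $U'\le5\max\{3T^*/2,2\sigma\}=7.5T^*$. Suppose that
$T\ge T^*$. If $\gamma\le\delta/16$, Lemma~\ref{lem:pot}(b) applies.
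Otherwise $\lambda\ge3\sigma/\delta$, the batch is regular by
Lemma~\ref{lem:regular}, and Lemma~\ref{lem:pot}(c) applies. In both
cases $U'\le\max\{U,10\sigma\}\le7.5T^*$.

By Lemma~\ref{lem:feas}, every delay is at most $3T\le3U\le22.5T^*$.
\end{IEEEproof}

\section{Trading Path Dispersion for Delay}\label{sec:disp}

For $h\ge1$, the algorithm $\firm_h$ cuts each arriving file into $h$
equal pieces and immediately submits them, one after another, to
$\firm$. It is firm and uses $h$ circuits per file, possibly in
different slots.

\begin{theorem}\label{thm:upper}
In every network with $m\ge2$ links, for all integers $h,k\ge1$ and all
$0<\epsi\le1$, the maximum delay of $\firm_h$ in the augmented network
is at most
\[
2160\left\lceil\frac kh\right\rceil\frac{\ln(2m)}{\epsi^2}\,\OPT_k.
\]
\end{theorem}
\begin{IEEEproof}
Take a schedule of dispersion $k$ and maximum delay $D$ in the original
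network, with rates $\phi_{jP}(t)$. Give each piece of file $j$ the
random path $P_j$ defined by
\[
\Pr[P_j=P]=\frac1{f_j}\int\phi_{jP}(t)\,dt.
\]
The files arriving in an interval $I$ are served within an interval of
length $|I|+D$. So, for the sequence of pieces, the left side
of~\eqref{eq:R1} is at most $(|I|+D)/(1+\epsi)$.

At any time, at most $k$ of the rates of file $j$ are positive, and each
satisfies $\phi_{jP}(t)\le B(P)/(1+\epsi)$. Therefore
\[
\Ex\frac{f_j/h}{B(P_j)}
=\frac1h\int_{t_j}^{t_j+D}\sum_P\frac{\phi_{jP}(t)}{B(P)}\,dt
\le\frac{kD}{h(1+\epsi)}.
\]
The pieces are thus $(\delta,\sigma)$-routable with
$\delta=\epsi/(1+\epsi)$ and $\sigma=\lceil k/h\rceil D/(1+\epsi)$.
Apply Theorem~\ref{thm:delay} and take the infimum over $D$.
\end{IEEEproof}

Taking $k=m$ shows that $\firm_h$ is throughput optimal in the
competitive sense of~\cite{CFS07} for every $h$, including $h=1$. With
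$h=m$, its ratio against the unrestricted optimum is
$O(\epsi^{-2}\log m)$. By Theorem~\ref{thm:lbcommit}, in its range of
parameters, no route-committing algorithm improves on this by more than
a constant factor. We can now state the full trade-off.

\begin{theorem}\label{thm:main}
Let $h,k\ge1$, $0<\epsi\le2^{-12}$ and $m\ge(2k/\epsi)^{100}$. Consider
firm algorithms with at most $h$ circuits per file and $1+\epsi$
bandwidth augmentation. In the worst case over directed networks with
$m$ links, their best competitive ratio against $\OPT_k$ is
$\Theta(\lceil k/h\rceil\epsi^{-2}\log m)$. The implied constants are
absolute, and the statement holds for both deterministic and randomized
algorithms.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bound. If $k\ge2h$, the lower
bound follows from Theorem~\ref{thm:lbdisp}, since the algorithm always
produces a schedule of dispersion $h$. Otherwise $\lceil k/h\rceil\le2$,
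and it follows from Theorem~\ref{thm:lbcommit} and $\OPT_k\le\OPT_1$.
\end{IEEEproof}

\section{Average Delay under Poisson Traffic}\label{sec:poisson}

Let requests arrive as a Poisson process of rate $\nu$. The triples
$(s,d,f)$ are independent, identically distributed, and independent of
the arrival times. The \emph{mean demand} of a node pair is the expected
volume requested for that pair per unit time. Carrying the traffic is
possible only if the mean demands form a feasible multicommodity
flow~\cite{CFS07}. Away from the boundary of this region, one firm
circuit per file is enough. No augmentation is involved here: $\hC(e)$
is simply the capacity of link $e$.

\begin{theorem}\label{thm:poisson}
Suppose that $\Ex f^2<\infty$ and that the mean demands have a
multicommodity flow leaving spare capacity on every link. Then under
$\firm$, conditioned on the first request,
\[
\sup_n\frac1n\sum_{j=1}^n\Ex[\text{delay of request }j]<\infty.
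\]
\end{theorem}
\begin{IEEEproof}
The conditioning fixes $u$. Choose $0<\delta<1$ so that the flow uses
less than a fraction $1-\delta$ of each link. Draw $P_j$ from a path
decomposition of the flow of the pair $(s_j,d_j)$, in proportion to the
path flows. Then $\nu\Ex y_{je}<1-\delta$ for $j\ge2$.

Put $\xi_j=f_j/\min_e\hC(e)$. This bounds $M_j$, $y_{je}$ and
$f_j/B(P_j)$, and has finite second moment. Let
\[
\eta=\frac{\delta\sqrt u}{6\ln(2m)}.
\]
Call a batch \emph{clean} if its first request has $\xi\le\eta\sqrt T$.
Set $\Phi=U^2$ for a clean batch and $\Phi=128U^2$ otherwise. We show
that $\Phi$ has negative drift when $T$ is large.

Condition on the history up to the opening of a batch, including its
first request. Later requests form a fresh copy of the arrival process.
Let $J$ consist of those in $(a,a+2T]$ and the first one after $a+2T$.
Then $\Ex|J|=2\nu T+1$, and $J$ contains the closing request. The time
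$M$ of that request therefore satisfies
$\Ex M^2\le(2\nu T+1)\Ex\xi^2$. Let $A$ be the event that
\begin{itemize}
\item[(i)] every request in $J$ has $\xi\le\eta\sqrt{T/2}$, and
\item[(ii)] the requests in $(a,a+2T]$ satisfy~\eqref{eq:R1} with
$\sigma=\eta\sqrt T$.
\end{itemize}

The probability of $A$ depends only on $T$, and we claim that it tends
to $1$ as $T\to\infty$. Condition (i) fails with probability at most
$(2\nu T+1)\Pr[\xi>\eta\sqrt{T/2}]$. This tends to $0$ because
$\Ex\xi^2<\infty$.

For (ii), fix a link $e$. The numbers~\eqref{eq:queue} are the
workloads, just after arrivals, of an initially empty M/G/1 queue with
job sizes $y_{je}$ and speed $1-\delta$. Each is at most the total work
$Z$ of its busy period. In an M/G/1 queue with load below $1$ and job
sizes of finite second moment, the busy period has finite second
moment~\cite[Sec.~5.8]{Kl75}. In expectation at most $2\nu T$ busy
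periods begin in the interval, and the work of each is independent of
its starting time. So (ii) fails at $e$ with probability at most
$2\nu T\Pr[Z>\eta\sqrt T]$, which tends to $0$. This proves the claim.

Suppose that $T\ge512u/\delta^2$. By step~\ref{st:floor}, either
$\gamma^2T\ge u$ or $\gamma=1/4$. In both cases $\gamma^2T\ge u$, so
\[
\lambda\ge\frac{\sqrt{uT}}{\ln(2m)}=\frac3\delta\cdot2\eta\sqrt T.
\]
On $A$, the next batch is clean, since $T'\ge T/2$. If the current batch
is also clean, then on $A$ its first request and the requests in
$(a,a+2T]$ are together $(\delta,2\eta\sqrt T)$-routable. The batch is
then regular by Lemma~\ref{lem:regular}. Using Lemma~\ref{lem:pot}(c)
for a clean batch and Lemma~\ref{lem:pot}(a) otherwise, we get on $A$
\[
\Phi'\le(1-\delta/32)\Phi+100M^2.
\]
For every $T$ and every outcome, Lemma~\ref{lem:pot}(a) gives
\[
\Phi'\le2^{13}\Phi+12800M^2.
\]
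Recall that $\Pr[A]\to1$, $\Ex M^2=O(T+1)$ and $\Phi\ge T^2$. Hence the
conditional mean of $\Phi'$ is at most $(1-\delta/64)\Phi$ once $T$
exceeds some constant. Below that constant, the last display bounds the
conditional mean by a constant $K$. Numbering the batches by $i$, we
obtain
\[
\Ex\Phi_{i+1}\le(1-\delta/64)\Ex\Phi_i+K,
\]
and so $\sup_i\Ex T_i^2<\infty$.

Given its opening state, batch $i$ contains at most $1+2\nu T_i$
requests in expectation, each with delay at most $3T_i$. The expected
total delay of a batch is therefore bounded uniformly in $i$. The first
$n$ requests lie in the first $n$ batches, which completes the proof.
\end{IEEEproof}

The theorem covers both file size distributions simulated
in~\cite{CFS07}, namely exponential and Pareto with shape $2.5$.

\section{Conclusion}\label{sec:conc}

Full throughput is compatible with giving every file a single circuit at
the moment it is requested. Early commitment and low dispersion are paid
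for in delay. For large directed networks and small augmentation, their
combined worst-case cost is
$\Theta(\lceil k/h\rceil\epsi^{-2}\log m)$, and an algorithm based on
shortest paths attains it without knowing the traffic. In this range,
when $h\le k/2$, even an off-line scheduler with path switching cannot
improve the worst-case ratio by more than a constant factor.

We have not optimized the constants. Our lower bounds do not cover
undirected networks, or networks whose size is small compared with
$(k/\epsi)^{100}$. The upper bound holds in both cases, and it remains
to determine whether it can be improved there.

\end{document}
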